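# Under Randomized ETH, Segregated Deflected Linear Decision Rules Attain the Best Order of Noise Dilation Possible in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Decision rules are used in multistage stochastic programming because they are tractable. One might expect a more elaborate efficient method to do much better. We show that, in a precise worst case sense and under a standard complexity hypothesis, none does.

We consider multistage linear programs with semi-complete recourse and independent, finitely supported uncertainties in the right-hand side. Let $N$ bound the dimensions, the data and the deflection penalties. A method *attains dilation* $\alpha$ if its expected cost exceeds by at most one that of the best $N$-bounded policy facing $\alpha$ times the noise. A fully segregated deflected linear decision rule, computed by one linear program, attains dilation $O(\log N)$.

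Our main result is a matching lower bound. Under the randomized Exponential Time Hypothesis, no polynomial-time randomized algorithm attains dilation $o(\log N)$, even if it only has to return the first stage decision. More generally, dilation $\alpha$, up to a small multiple of $\log N$, requires time $N^{\Omega(\log N/(\alpha+\log\log N))}$. For fixed $\alpha>1$, deflected rules of logarithmic degree match this bound up to the factor $\log\log N$ in the exponent.

## 1 Introduction

A policy for a multistage stochastic program is a function of exponentially many histories. Decision rules restrict this function to a small family. Linear rules were revived in robust optimization by Ben-Tal et al. [3]. Chen, Sim, Sun and Zhang [6] added two operations. *Deflection* repairs a violated sign constraint at a known price, and *segregation* splits each primitive uncertainty into pieces. Later families include those of Goh and Sim [12], Bampou and Kuhn [2], Georghiou, Wiesemann and Kuhn [11], and Bodur and Luedtke [5].

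The usual justification, given by Shapiro and Nemirovski [23] and adopted in [6], is that such rules can be computed. The quality of the multistage approximation is left open in [6, Remark 2]. This raises a basic question: is the loss caused by the restriction to decision rules, or must every efficient method incur it?

We answer this question when the loss is measured by enlarging the uncertainty, as in the level of conservativeness of Ben-Tal, Nemirovski and Roos [4]. The model has independent, finitely supported right-hand side uncertainties and semi-complete recourse. The benchmark is the best bounded policy for the enlarged noise, with additive error one. The results are as follows, with the lower bounds conditional on the randomized Exponential Time Hypothesis (ETH).

| | Attained by decision rules | Required of every algorithm |
|---|---|---|
| Dilation in polynomial time | $O(\log N)$ | $\Omega(\log N)$ |
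| Time for fixed dilation $\alpha>1$ | $N^{O(\log N)}$ | $N^{\Omega(\log N/\log\log N)}$ |

The constant in $\Omega(\log N)$ depends on the exponent of the running time. The lower bounds are the main contribution. They apply to sampling, decomposition and rolling horizon methods alike. The hard instances are positively homogeneous, so the bounds also hold for the ordinary approximation ratio.

Earlier hardness results do not give these bounds. The #P-hardness results of Dyer and Stougie [8] and Hanasusanto, Kuhn and Wiesemann [13] require very high accuracy. The PSPACE-hardness result of [8] uses decision-dependent probabilities, and that of Condon et al. [7] concerns discrete decisions. On the algorithmic side, the bounds of Zhang and Jaillet [25] and Leclère [19] are polynomial in the horizon, but exponential in a power of the inverse accuracy and in the state dimension, respectively.

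The result closest in spirit is that of El Housni and Goyal [9]. For a class of two-stage robust covering problems with budgeted uncertainty, they show that affine policies match the hardness threshold. Our hardness has a different source, since with two stages our problem can be handled by sampling.

The lower bound embeds the sum-check protocol of Lund et al. [20] in a stochastic program, with the noise supplying the random challenges. We use low degree extensions as in Babai et al. [1], and describe strategies by linear constraints as in Koller, Megiddo and von Stengel [18]. The difficulty is that dilation leaves only a $1/\alpha$ fraction of each challenge visible, and a fractional decision maker can act as if it chose the rest itself. The new ingredient is a linear system that forces $k$ genuine challenges to be answered in sequence and has size exponential only in $k(\alpha+\log\log N)$. Its bitwise tests are inspired by amortized communication protocols (Feder et al. [10], Håstad and Wigderson [14]).

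The upper bounds are included to show tightness. They combine standard tools: the noise operator (see O'Donnell [22]), the entropy argument of Impagliazzo, Moore and Russell [15], and exponential moment bounds as in Nemirovski and Shapiro [21].

Section 2 introduces the model. Section 3 analyzes decision rules, Section 4 proves the lower bound, and Section 5 concludes.

**Notations.** Random variables carry a tilde, $x^-=\max\{-x,0\}$, and $\log$ has base two. We write $[\,\cdot\,]$ for the indicator of a statement.

## 2 A Stochastic Programming Model

The primitive uncertainties $\tilde z_j$ are independent scalar random variables with zero means. Their distributions are finitely supported and given explicitly. Each uncertainty belongs to one of the stages $1,\dots,T$, and each decision $w_i$ to one of the stages $0,\dots,T$. A *policy* is a map $w(z)$ in which $w_i$ depends only on the uncertainties of its own and earlier stages. We consider

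$$
\begin{aligned}
Z_{STOC}=\inf\quad & \mathrm E\,(f'w(\tilde z))\\
\text{s.t.}\quad & Ww(\tilde z)=h^0+\textstyle\sum_j h^j\tilde z_j,\\
& w(\tilde z)\ge 0 .
\end{aligned}\tag{1}
$$

The decisions of stage 0 form the first stage decision $x$, and the others are recourse decisions. Let $Z(x)$ be the value of (1) with $x$ fixed.

We assume *semi-complete recourse* in the sense of [6]. For each recourse decision $i$, there is a vector $p^i\ge0$ with $Wp^i=0$ and $p^i_i=1$, supported on the stage of $i$ and later stages. Its cost $\bar f_i=f'p^i$ is the *deflection penalty*.

An instance has *size* $N\ge2$ if the integer $N$, supplied with the instance, bounds:

- the numbers of stages, rows, decisions and uncertainties, and the cardinality of each support;
- the absolute values of the numerators and denominators of all data;
- the penalties $\bar f_i$, for some choice of the $p^i$.

Such vectors $p^i$ can be found by linear programming.

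For $\alpha\ge1$, the *dilated model* is (1) with right-hand side $h^0+\alpha\sum_jh^j\tilde z_j$. Let $Z_\alpha$ be its optimal value over policies with all components in $[0,N]$.

**Definition 1** An algorithm *attains dilation* $\alpha=\alpha(N)$ if, on every instance of size $N$ with $Z_\alpha<\infty$, it returns with probability at least $2/3$ a first stage decision $x$ such that
$$Z(x)\le Z_\alpha+1 .$$

The definition asks only for $x$ and grants the algorithm an optimal continuation. This strengthens the lower bounds. The upper bounds produce entire feasible policies.

**Remark 1:** Other additive errors are obtained by scaling the costs and increasing $N$. If $h^0=0$, dividing a policy for the dilated model by $\alpha$ gives a policy for (1). Hence
$$\alpha Z_{STOC}\le Z_\alpha, \tag{2}$$
with equality if (1) has an optimal policy bounded by $N/\alpha$. In that case dilation is the usual approximation ratio.

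## 3 Approximation via Decision Rules

Suppose that a policy $r$ satisfies the equations in (1) and has nonnegative first stage components. Its deflection [6] is
$$w(z)=r(z)+\sum_i r_i(z)^-p^i .$$
This is a feasible policy, and
$$\mathrm E(f'w)\le \mathrm E(f'r)+N\sum_i\mathrm E(r_i^-). \tag{3}$$

We use the Hoeffding decomposition [22, Chapter 8],
$$w=\sum_Sw_S,\qquad w_S=\sum_{U\subseteq S}(-1)^{|S\setminus U|}\,\mathrm E(w\mid \tilde z_U).$$
Its terms are orthogonal, and $w_S$ depends only on $z_S$. Moreover, for $0\le\rho\le1$,
$$\sum_S\rho^{|S|}w_S(z)=\mathrm E\,(w(\tilde z')), \tag{4}$$
where, independently for each $j$, $\tilde z'_j$ equals $z_j$ with probability $\rho$ and is otherwise drawn afresh.

If $w$ is feasible in the dilated model, then
$$Ww_\emptyset=h^0,\qquad Ww_{\{j\}}=\alpha h^jz_j,\qquad Ww_S=0\quad(|S|\ge2). \tag{5}$$
Each $w_S$ is nonanticipative. It follows from (4) and (5) that $Z_\alpha$ is nondecreasing in $\alpha$.

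### 3.1 Segregated deflected linear decision rules

Repeating the segregation of [6] until every support point is a breakpoint gives the rules
$$r(z)=r^0+\sum_jr^j(z_j),\qquad \mathrm E(r^j(\tilde z_j))=0 .$$
For two-point uncertainties these are just the linear rules.

Let $\alpha=50\lceil\log N\rceil$, let $\epsilon=N^{-3}$, and define
$$\phi(y)=N^{-2}+\max_{\ell=-N,\dots,N}\left(\frac{2\ell y}{N}-\frac{\ell^2}{N^2}\right).$$
We choose a nonanticipative rule of the above form by solving
$$
\begin{aligned}
\min\quad & f'r^0\\
\text{s.t.}\quad & Wr^0=h^0,\qquad Wr^j(a)=a\,h^j,\\
& 0\le r^0_i\le N,\qquad \alpha\tau_i=r^0_i+\epsilon,\qquad r^j_i(a)\ge-\tau_i,\\
& \textstyle\sum_j\mathrm E\big(\tau_i\,\phi(r_i^j(\tilde z_j)/\tau_i)\big)\le\alpha\tau_i/2 .
\end{aligned}\tag{6}
$$
The constraints range over all $i$, $j$ and support points $a$ of $\tilde z_j$. Since $\tau\phi(r/\tau)$ is a maximum of $2N+1$ linear functions, (6) is a linear program of polynomial size.

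**Theorem 1** *Let $\alpha=50\lceil\log N\rceil$ and $Z_\alpha<\infty$. Then (6) is feasible, and the deflection of an optimal solution has expected cost at most $Z_\alpha+1$.*

**Proof :** Put $\psi(y)=(1+y)\ln(1+y)-y$. For $y\ge-1$,
$$e^{-y}-1+y\ \le\ \phi(y)\ \le\ 6\psi(y)+N^{-2}. \tag{7}$$
Indeed, $y^2\le\phi(y)\le y^2+N^{-2}$ on $[-1,1]$, and $\phi(y)=2y-1+N^{-2}$ for $y\ge1$. The left inequality follows directly. The right one follows from the standard bound $\psi(y)\ge y^2/(2+2y/3)$.

Consider any feasible solution of (6). By independence and (7),
$$\mathrm E\exp\big(-(r_i(\tilde z)+\epsilon)/\tau_i\big)\le e^{-\alpha}e^{\alpha/2}.$$
Since $y^-\le\tau_ie^{-y/\tau_i}$ and $\tau_i\le N$, we obtain
$$\mathrm E(r_i^-)\le\epsilon+Ne^{-\alpha/2}\le2N^{-3}.$$
By (3), deflection adds at most one to the cost.

It remains to find a feasible solution of cost $Z_\alpha$. Let $w$ attain $Z_\alpha$, and set $r^0=w_\emptyset$ and $r^j=w_{\{j\}}/\alpha$. The equations hold by (5), and $f'r^0=Z_\alpha$.

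Fix $i$. The function $(w_i+\epsilon)/(r_i^0+\epsilon)$ is a probability density with respect to the law of $\tilde z$, and is bounded by $2N^4$. Its $j$th marginal density is $1+y_j$, where $y_j=r_i^j/\tau_i$. In particular, $y_j\ge-1$. Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies, so
$$\sum_j\mathrm E\,\psi(y_j)\le\ln(2N^4).$$
By (7), $\sum_j\mathrm E\,\phi(y_j)\le30\ln N+1\le\alpha/2$. ∎

### 3.2 Deflected rules of higher degree

A rule has *degree* $d$ if it is a sum of functions of at most $d$ uncertainties each.

**Theorem 2** *Fix $\alpha>1$. If $Z_\alpha<\infty$, a deflected rule of degree $O(\log N)$ with expected cost at most $Z_\alpha+1$ can be found in time $N^{O(\log N)}$, with probability at least $2/3$.*

**Proof :** Let $d=\lceil\log(2N^3)/\log\alpha\rceil$, let $w$ attain $Z_\alpha$, and put
$$r=\sum_{|S|\le d}\alpha^{-|S|}w_S .$$
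By (5), $r$ satisfies the equations in (1). The untruncated sum is nonnegative by (4), so orthogonality gives $\mathrm E(r_i^-)\le\alpha^{-d}N$. Thus the right side of (3) is at most $Z_\alpha+1/2$.

Now minimize the right side of (3) over nonanticipative families $(r_S)_{|S|\le d}$ with entries at most $2^dN$ in absolute value. Require $r_\emptyset\ge0$, and require (5) with $\alpha$ replaced by 1. The feasible set is a polytope of dimension $N^{O(d)}$ containing the rule above. On it, the integrand is bounded and Lipschitz with constants $N^{O(d)}$. By Hoeffding's inequality and a union bound over a grid, $N^{O(d)}$ samples approximate the objective uniformly within $1/4$, with probability at least $2/3$. The sampled problem is a linear program, and its solution has the required cost. ∎

## 4 Limits of Efficient Approximation

The *randomized ETH* asserts that, for some $\delta>0$, no bounded error randomized algorithm decides 3-SAT on $n$ variables in time $O(2^{\delta n})$; see Impagliazzo and Paturi [16]. By the sparsification lemma [17] and the occurrence reduction of Tovey [24], we may assume, with a smaller $\delta$, that every clause has at most three literals and every variable occurs in at most three clauses.

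**Theorem 3** *Assume the randomized ETH. There is a rational constant $c>0$ with the following property. Let $\alpha(N)$ be a nondecreasing positive integer function, computable in time $O(N)$, with $\alpha(N)\le c\log N$ for large $N$. Then no randomized algorithm attains dilation $\alpha(N)$ in time*
$$O\!\left(N^{\,c\log N/(\alpha(N)+\log\log N)}\right).$$
*Nor can an algorithm with this running time return, with probability at least $2/3$, a number in $[Z_{STOC}-1,\ Z_\alpha+1]$.*

*Both statements hold already for instances with $h^0=0$, $f\ge0$, $O(\log N)$ stages, identically distributed two-point uncertainties, and a last stage recourse matrix containing $[I,-I]$.*

**Corollary 1** *Assume the randomized ETH.*

*(a) For every integer $a\ge1$, no randomized algorithm with running time $O(N^a)$ attains dilation $\lceil\frac{c}{2a}\log N\rceil$.*

*(b) No constant dilation is attained in randomized time $N^{o(\log N/\log\log N)}$.*

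The corollary follows by substitution. By (2), both parts also hold with approximation ratio in place of dilation.

To prove Theorem 3, fix a formula as above with $n$ variables, where $n$ is large, and an integer $1\le\alpha\le n$. Put
$$\Lambda=\sqrt{n(\alpha+\log n)},\qquad k=\left\lceil\sqrt{n/(\alpha+\log n)}\right\rceil ,$$
and let $T$ be the least power of two with $T\ge96\alpha k$. Then
$$n/k\le\Lambda,\qquad k(\alpha+\log n)\le3\Lambda,\qquad T=O(\Lambda)=O(n).$$
We construct an instance of size $2^{O(\Lambda)}$. All implied constants in the construction are absolute.

### 4.1 Encoding the formula by a polynomial

Set
$$b=\lceil5\log n\rceil,\qquad g=\lfloor\tfrac14\log n\rfloor,\qquad s=\lceil n/(kg)\rceil,\qquad D=4g2^g .$$
Let $\mathbb F$ be the field with $Q=2^b$ elements. Choose $H\subseteq\mathbb F$ of cardinality $2^g$ and identify it with $\{0,1\}^g$. After adding unused variables, Boolean assignments correspond to points of $H^{ks}$.

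Each clause depends on at most three coordinates. Interpolate its indicator by a polynomial in those coordinates, of degree less than $2^g$ in each. For each coordinate, also draw an independent uniformly random function $H\to\mathbb F$, and interpolate it by a univariate polynomial of degree less than $2^g$. Let
$$P=P_1P_2\cdots P_J$$
be the product of all these polynomials. Then $J\le4n$, and $P$ has degree at most $D$ in each coordinate.

For $x\in\mathbb F^\ell$ with $0\le\ell\le ks$, define the partial sum
$$G(x)=\sum_{x'\in H^{ks-\ell}}P(x,x'),$$
and write $G_0$ for the full sum $G(\emptyset)$.

If the formula is unsatisfiable, then $G_0=0$. Otherwise, $G_0$ is a nonzero polynomial of degree $ks$ in the random function values, because distinct assignments give distinct monomials. The Schwartz–Zippel lemma then gives $G_0\ne0$ with probability at least $1-ks/Q=1-o(1)$. From now on, $P$ is fixed.

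A *symbol* is an element of $R=\mathbb F^s$, also viewed as a string of $bs$ bits. Let $M=|R|$, and let $R_\pi$ be the set of symbols with bit prefix $\pi$. For large $n$, the parameters satisfy
$$M\le2^{O(\Lambda)},\qquad Q^{D+1}\le2^{O(\Lambda)},\qquad \frac{2k}{T}+\frac{T(1+3J+sD)}{Q}\le\frac1{24\alpha}. \tag{8}$$
For the first two bounds, use $b/g=O(1)$ and $bD=O(n^{1/4}\log^2n)$. In the last bound, the first term is at most $1/(48\alpha)$ and the second is $O(n^{-2})$.

The uncertainties of stage $t=1,\dots,T$ are
$$\tilde z_{tr}=\tilde\xi_{tr}-1/M,\qquad r\in R,$$
where the $\tilde\xi_{tr}$ are independent Bernoulli variables with mean $1/M$. We say that $r$ *arrives* at stage $t$ if $\xi_{tr}=1$.

### 4.2 A tree of tests

The following procedure defines a finite rooted tree, which contains all choices and all possible answers. The procedure maintains a phase $i$, a load, and an active set of stages $\mathcal T$. Initially the phase and the load are zero, and $\mathcal T=\{1,\dots,T\}$.

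For $t=1,\dots,T$, skip $t$ if it is not currently active. Otherwise *examine* it as follows.

1. Start with the empty string $\pi$. At a *choice node*, append either bit to $\pi$. At the following *test node*, ask whether a symbol in $R_\pi$ arrives at stage $t$. Repeat until the answer is no, or until $b$ answers are yes. The first choice node of the examination is called a *start node* for stage $t$.

2. After $b$ yes answers, enter a *hit node*, which has a single child. If this is the $k$th hit, the child is a *complete leaf* and the procedure stops.

3. A no answer after $\ell$ yes answers is a *miss of length* $\ell$. Add $\ell$ to the load. If the load is now at least $4(i+1)T/2^i$ and $|\mathcal T|\ge2$, enter a choice node that replaces $\mathcal T$ by either its first or its second half. In that case, increase $i$ by one and reset the load to zero.

If the stages run out, the procedure ends in an *incomplete leaf*. Past stages are not deleted from $\mathcal T$, so $|\mathcal T|=T/2^i$ throughout. We write $i_\nu$ and $\mathcal T_\nu$ for the final phase and active set at a leaf $\nu$.

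**Proposition 1** *The tree has $2^{O(\Lambda)}$ nodes. At every leaf $\nu$,*
$$2^{i_\nu}\le1+\frac1T\sum\left(2^{\ell/2}-1\right), \tag{9}$$
*where the sum is over the misses on the path to $\nu$ and $\ell$ is the length of the miss.*

**Proof :** A path has at most $1+\log T$ phases. The miss lengths in phase $i$ sum to at most $4(i+1)T/2^i+b$. A miss of length $\ell$ uses $\ell+1$ tests, and a hit uses $b$. Hence a path has at most
$$17T+b(k+1+\log T)=O(\Lambda)$$
tests. The tree is binary and has depth $O(\Lambda)$, which proves the first statement.

Inequality (9) is trivial if $i_\nu=0$. Let $i=i_\nu\ge1$. Phase $i-1$ contains at most $T/2^{i-1}$ misses, of total length at least $4iT/2^{i-1}$. Pad the list of lengths with zeros and apply Jensen's inequality. These misses alone contribute at least
$$\frac{T}{2^{i-1}}\,(2^{2i}-1)\ge T2^i$$
to the sum. ∎

### 4.3 The stochastic program

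All variables below are nonnegative. Each node $\nu$ has variables
$$m_\nu(v)\quad(v\in\mathbb F),\qquad\qquad y_\nu(t,r)\quad(1\le t\le T,\ r\in R).$$
We think of $m_\nu(v)$ as the mass at $\nu$ that claims the current partial sum to be $v$. Write
$$m_\nu=\sum_vm_\nu(v),\qquad y_\nu(t,U)=\sum_{r\in U}y_\nu(t,r).$$
Let $o$ be the root, and put $\lambda=m_o$.

**Noise.** The only constraints with nonzero right-hand side are
$$y_o(t,r)-\lambda/M=\tilde z_{tr}/\alpha . \tag{10}$$

**Conservation.** At a choice node, each child has the same vectors $m(\cdot)$ and $y(\cdot,\cdot)$ as the parent. At a test node, the vectors of the two children sum to those of the parent. At a hit node, the child has the same vector $y$.

**Answers.** At each leaf $\nu$, require $y_\nu(t,r)\le m_\nu$ for all $t,r$. For each test $(t,\pi)$ on its path, require
$$y_\nu(t,R_\pi)\ge m_\nu\ \text{ if the answer is yes},\qquad y_\nu(t,R_\pi)=0\ \text{ if it is no}. \tag{11}$$

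**Plans.** Each start node $\sigma$ has a fractional strategy for $s$ rounds of sum-check. Its variables are

- $u_\sigma(v,x,v')$, for $v,v'\in\mathbb F$ and $x\in\mathbb F^\ell$ with $0\le\ell\le s$;
- $\bar u_\sigma(v,x,q)$, for $v\in\mathbb F$, $x\in\mathbb F^\ell$ with $0\le\ell<s$, and univariate polynomials $q$ over $\mathbb F$ of degree at most $D$.

For all $v,v',a\in\mathbb F$ and all $x$ of length less than $s$, require
$$
\begin{aligned}
u_\sigma(v,\emptyset,v')&=[v=v']\,m_\sigma(v),\\
u_\sigma(v,x,v')&=\sum_{q:\ \sum_{a'\in H}q(a')=v'}\bar u_\sigma(v,x,q),\\
u_\sigma(v,(x,a),v')&=\sum_{q:\ q(a)=v'}\bar u_\sigma(v,x,q).
\end{aligned}\tag{12}
$$

**Updates.** Let $\nu$ be a hit node with stage $t$, prefix $\pi$, start node $\sigma$ and child $\nu'$. It has variables $d_\nu(v,r,v')$ for $v,v'\in\mathbb F$ and $r\in R_\pi$, subject to
$$
\begin{aligned}
d_\nu(v,r,v')&\le u_\sigma(v,r,v'), &\qquad \sum_{v,v'}d_\nu(v,r,v')&\le y_\nu(t,r),\\
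\sum_{r,v'}d_\nu(v,r,v')&=m_\nu(v), & \sum_{v,r}d_\nu(v,r,v')&=m_{\nu'}(v').
\end{aligned}\tag{13}
$$
In particular, $m_{\nu'}=m_\nu$.

**Final check.** Let $\nu$ be a complete leaf with hits $(t_1,\pi_1),\dots,(t_k,\pi_k)$. Index the coordinates of $P$ by pairs $(j,p)$ with $j\le k$ and $p\le s$. Let $I_\ell$ be the set of at most three coordinates used by $P_\ell$. Introduce variables $c_\nu(\ell,v)$ for $0\le\ell\le J$ and $v\in\mathbb F$. For all $v\in\mathbb F$, $1\le\ell\le J$ and $a\in\mathbb F^{I_\ell}$, require
$$
\begin{gathered}
c_\nu(0,1)\ge m_\nu,\qquad m_\nu(v)\ge c_\nu(J,v),\\
c_\nu(\ell,vP_\ell(a))\ge c_\nu(\ell-1,v)-\sum_{(j,p)\in I_\ell}y_\nu\big(t_j,\{r\in R_{\pi_j}:r_p\ne a_{jp}\}\big).
\end{gathered}\tag{14}
$$
Here $r_p$ is the $p$th field coordinate of $r$. Field operations occur only in indices, so all constraints are linear over the reals.

**Timing and costs.** The variables $m_o(v)$ belong to stage 0. The plan of a start node for stage $t$ belongs to stage $t-1$, so it is fixed before the arrivals of stage $t$ are seen. All other variables belong to stage $T$.

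Convert the inequalities to equations using slack variables of stage $T$. Then add to every equation the difference of two new nonnegative *violation variables* of stage $T$. Let $\Delta$ be the sum of all violation variables. The objective is
$$\kappa+K\,\mathrm E(\Delta),\qquad\text{where}\quad\kappa=\lambda+24\alpha\sum_{v\ne0}m_o(v).$$
Thus $\kappa$ is the first stage cost. The integer $K=2^{O(\Lambda)}$ is fixed in Proposition 3.

The violation variables supply the columns $[I,-I]$. They also give every recourse decision a deflection direction of cost $2^{O(\Lambda)}$. By (8) and Proposition 1, the instance is constructed in time $2^{O(\Lambda)}$. It has size $N$ for every $N\ge2^{C_0\Lambda}$, where $C_0\ge1$ is a sufficiently large absolute integer constant.

### 4.4 The dilated model

**Proposition 2** *We have $Z_\alpha\le1+24\alpha$. If $G_0=0$, then $Z_\alpha\le1$.*

**Proof :** Take $\lambda=1$. In the dilated model, (10) becomes $y_o(t,r)=\xi_{tr}$.

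Call a node *live* if all answers on its path are correct. Set all variables of the other nodes to zero. At a live hit node with data $(t,\pi)$, select the lexicographically first symbol of $R_\pi$ that arrives at stage $t$. For a live node $\nu$, let $x_\nu$ be the concatenation of the symbols selected strictly above it. Set
$$m_\nu(v)=[v=G(x_\nu)],\qquad y_\nu(t,r)=\xi_{tr}.$$
The conservation and answer constraints hold.

At a live start node, set
$$u_\sigma(v,x,v')=m_\sigma(v)\,[v'=G(x_\sigma,x)],\qquad \bar u_\sigma(v,x,q)=m_\sigma(v)\,[q=G(x_\sigma,x,\cdot)].$$
These values satisfy (12) and depend only on earlier stages. At a live hit node, let $d_\nu$ be the indicator of the triple formed by the old claim, the selected symbol and the new claim. Then (13) holds.

At a live complete leaf, put $c_\nu(\ell,v)=[v=(P_1\cdots P_\ell)(x_\nu)]$. The first line of (14) holds. The second line holds if $a$ agrees with $x_\nu$ on $I_\ell$. If it does not, a selected symbol contributes one to the subtracted sum, and the inequality holds again.

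Thus $\Delta=0$, and all variables, including slacks, are at most $O(M)\le N$. The cost is $1+24\alpha[G_0\ne0]$. ∎

### 4.5 The original model

**Proposition 3** *One can choose $K=2^{O(\Lambda)}$, depending only on $n$ and $\alpha$, so that the following holds. If $G_0\ne0$, every feasible policy for the undilated model with $\kappa\le11$ has expected cost at least $300\alpha$.*

**Proof :** Let $\mathcal E$ be the event that exactly one symbol $a_t$ arrives at each stage $t$. Then
$$\mathrm P(\mathcal E)=(1-1/M)^{(M-1)T}\ge3^{-T}.$$
Given $\mathcal E$, the symbols $a_1,\dots,a_T$ are independent and uniform.

In Steps 1–4, we fix a scenario in $\mathcal E$ and derive linear consequences of the constraints with the violation variables omitted. Step 5 restores these variables and takes expectations. By (10),
$$y_o(t,a_t)\ge\frac1{2\alpha},\qquad y_o(t,r)\le\frac\lambda M\quad(r\ne a_t). \tag{15}$$

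*Step 1: Weights.* Give the root weight $\omega_o=1$, and pass weights down as follows.

- At a bit choice for stage $t$, give all the weight to the child whose string is a prefix of $a_t$.
- At a halving choice, give half the weight to each child.
- At any other node, give each child the full weight of its parent.

By conservation, $\omega_\nu y_\nu$ equals the sum of the same quantity over the children of $\nu$, and likewise for $\omega_\nu m_\nu$. Hence
$$\sum_{\text{leaves}}\omega_\nu y_\nu(t,r)=y_o(t,r),\qquad\sum_{\text{leaves}}\omega_\nu m_\nu=\lambda . \tag{16}$$
The same relations hold with $\le$ for a sum over any set of nodes of which none is an ancestor of another.

For fixed $t$, we may instead give all the weight at each halving choice to the half containing $t$. The resulting weight of a leaf is $\omega_\nu2^{i_\nu}[t\in\mathcal T_\nu]$. Therefore
$$\sum_{\text{leaves}}\omega_\nu2^{i_\nu}[t\in\mathcal T_\nu]\,y_\nu(t,a_t)=y_o(t,a_t). \tag{17}$$

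*Step 2: Mass must reach complete leaves.* Let
$$\mu=\sum_{\text{complete leaves}}\omega_\nu m_\nu .$$

Let $U_{t\ell}$ be the set of symbols that first differ from $a_t$ in bit $\ell+1$. It has $M2^{-\ell-1}$ elements and does not contain $a_t$. If a leaf of positive weight has a miss of length $\ell\ge1$ at stage $t$, then (11) gives $m_\nu\le y_\nu(t,U_{t\ell})$. By (15) and (16), the sum of $\omega_\nu m_\nu$ over such leaves is at most $\lambda2^{-\ell-1}$. Inequality (9) now yields
$$\sum_{\text{leaves}}\omega_\nu2^{i_\nu}m_\nu\le\lambda+\lambda\sum_{\ell\ge1}(2^{\ell/2}-1)2^{-\ell-1}\le2\lambda . \tag{18}$$

Consider an incomplete leaf of positive weight. Every stage in $\mathcal T_\nu$ was examined on its path, because active sets only shrink. A miss at stage $t$ forces $y_\nu(t,a_t)=0$, and there are fewer than $k$ hits. Thus
$$\sum_{t\in\mathcal T_\nu}y_\nu(t,a_t)\le km_\nu .$$
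At a complete leaf, the same sum is at most $T2^{-i_\nu}m_\nu$. Summing (17) over $t$ and using (15) and (18), we get $T/(2\alpha)\le2k\lambda+T\mu$. That is,
$$\mu\ge\frac1{2\alpha}-\frac{2k\lambda}T . \tag{19}$$

*Step 3: Complete leaves must make true claims.* Let $\nu$ have positive weight, and let $t_1,\dots,t_j$ be the stages of the hit nodes strictly above it. Define
$$x_\nu=(a_{t_1},\dots,a_{t_j}),\qquad\gamma_\nu=G(x_\nu).$$
Thus $\gamma_\nu$ is the true claim at $\nu$.

Let $F_t$ be the set of symbols other than $a_t$ that share its first $b$ bits. By (15),
$$y_o(t,F_t)\le\lambda/Q . \tag{20}$$
At a complete leaf of positive weight, add the inequalities (14) along the coordinates and partial products of $x_\nu$. Each subtracted set lies in the corresponding $F_t$, so
$$m_\nu\le m_\nu(\gamma_\nu)+3J\sum_ty_\nu(t,F_t).$$
With (16) and (20), this gives
$$\mu\le\sum_{\text{leaves}}\omega_\nu m_\nu(\gamma_\nu)+\frac{3JT\lambda}Q . \tag{21}$$

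*Step 4: Accounting for true claims.* Let $\sigma$ be a start node of positive weight for stage $t$. Write $a_t^{\le\ell}$ for the first $\ell$ field coordinates of $a_t$. For $0\le\ell<s$, let $q_{\sigma\ell}=G(x_\sigma,a_t^{\le\ell},\cdot)$, and define
$$
X_{\sigma\ell}=\sum_v\ \sum_{\substack{q\ne q_{\sigma\ell}\\ q(a_{t,\ell+1})=q_{\sigma\ell}(a_{t,\ell+1})}}\bar u_\sigma(v,a_t^{\le\ell},q),
\qquad
Y_{\sigma\ell}=\sum_{v,q}\bar u_\sigma(v,a_t^{\le\ell},q).
$$
Thus $X_{\sigma\ell}$ is the mass on wrong polynomials that happen to agree with the right one at the next coordinate. Let
$$X=\sum_{\sigma,\ell}\omega_\sigma X_{\sigma\ell},\qquad Y=\sum_{\sigma,\ell}\omega_\sigma Y_{\sigma\ell}.$$
Telescoping (12) gives $Y_{\sigma\ell}=m_\sigma$. No start node for a given stage is an ancestor of another for that stage, so
$$Y\le Ts\lambda . \tag{22}$$

For $0\le\ell\le s$, put
$$e_\ell=\sum_{v\ne\gamma_\sigma}u_\sigma\big(v,a_t^{\le\ell},G(x_\sigma,a_t^{\le\ell})\big).$$
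The first equation of (12) gives $e_0=0$. By the second equation,
$$\sum_{v\ne\gamma_\sigma}\bar u_\sigma(v,a_t^{\le\ell},q_{\sigma\ell})\le e_\ell .$$
The third equation then gives $e_{\ell+1}\le e_\ell+X_{\sigma\ell}$. Hence $e_s\le\sum_\ell X_{\sigma\ell}$.

The examination starting at $\sigma$ has exactly one hit node $\nu$ of positive weight, and $\omega_\nu=\omega_\sigma$. Let $\nu'$ be its child. Divide the terms $d_\nu(v,r,\gamma_{\nu'})$ into those with $v=\gamma_\nu$, those with $v\ne\gamma_\nu$ and $r=a_t$, and the rest. By (13),
$$m_{\nu'}(\gamma_{\nu'})\le m_\nu(\gamma_\nu)+\sum_\ell X_{\sigma\ell}+y_\nu(t,F_t).$$
At all nodes other than hit nodes, the quantity $\omega_\nu m_\nu(\gamma_\nu)$ is conserved. We sum over the tree, applying Step 1 and (20) to the hit nodes of each stage, and obtain
$$\sum_{\text{leaves}}\omega_\nu m_\nu(\gamma_\nu)\le m_o(G_0)+X+\frac{T\lambda}Q . \tag{23}$$

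*Step 5: Violations and expectations.* Combining (19), (21), (22) and (23) gives
$$\frac1{2\alpha}\le m_o(G_0)+\lambda\left(\frac{2k}T+\frac{T(1+3J+sD)}Q\right)+X-\frac DQY. \tag{24}$$

Let $B=2^{O(\Lambda)}$ be an integer bounding $n,T,M,Q$ and the numbers of nodes, variables and constraints. We derived (24) by a fixed number of rounds of linear combination, counting each telescoping sum as one round. In each round, a new relation is a combination of at most $B^{O(1)}$ constraints, sign constraints or earlier relations. The coefficients depend only on the scenario and have absolute value at most $B^{O(1)}$; in particular, $\omega_\nu\le1$, $2^{i_\nu}\le T$ and $2^{\ell/2}\le Q$ for miss lengths $\ell$. The multipliers of the constraints in (24) therefore have total absolute value at most $B^C$, for an absolute integer constant $C$.

A feasible policy satisfies the sign constraints exactly and every other constraint up to $\Delta$. So it satisfies (24) up to $B^C\Delta$. Since $G_0\ne0$, (8) gives, in every scenario of $\mathcal E$,
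$$\frac1{2\alpha}\le\frac\kappa{24\alpha}+X-\frac DQY+B^C\Delta . \tag{25}$$

Now condition on $\mathcal E$, on $a_1,\dots,a_{t-1}$ and on $a_t^{\le\ell}$. For a start node $\sigma$ of stage $t$, this fixes $\omega_\sigma$ and $q_{\sigma\ell}$. By nonanticipativity, it also fixes the plan $\bar u_\sigma$. The coordinate $a_{t,\ell+1}$ is still uniform on $\mathbb F$, and two distinct polynomials of degree at most $D$ agree at no more than $D$ points. Hence
$$\mathrm E(X\mid\mathcal E)\le\frac DQ\,\mathrm E(Y\mid\mathcal E).$$

If $\kappa\le11$, taking expectations in (25) gives $\mathrm E(\Delta\mid\mathcal E)\ge1/(24\alpha B^C)$. With
$$K=7200\,\alpha^2B^C3^T=2^{O(\Lambda)},$$
we conclude that $K\,\mathrm E(\Delta)\ge300\alpha$. ∎

### 4.6 Proof of Theorem 3

We first show that an algorithm attaining dilation $\alpha$ decides the formula. Suppose it returns $x$ with $Z(x)\le Z_\alpha+1$.

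- If $G_0=0$, then $\kappa\le Z(x)\le2$ by Proposition 2.
- If $G_0\ne0$, then $Z(x)\le24\alpha+2<300\alpha$, so $\kappa>11$ by Proposition 3.

Thus the first stage cost reveals whether $G_0=0$. A number in $[Z_{STOC}-1,Z_\alpha+1]$ does so too, since it is at most 2 in the first case and at least 10 in the second. Either algorithm decides satisfiability with probability at least $2/3-o(1)$. A constant number of independent repetitions raises this above $2/3$.

It remains to choose the size. Let $c_1=1/(2C_0^2)$, and for integers $L\ge2$ define
$$V(L)=\frac{c_1L^2}{\alpha(2^L)+\log L}.$$
Since $\alpha(2^L)\le cL$ for large $L$, $V(L)$ tends to infinity. Given a formula with $n$ variables, take the least $L$ with $V(L)\ge n$, and set $N=2^L$ and $\alpha=\alpha(N)$. The denominator of $V$ is nondecreasing, so for large $n$,
$$n\le V(L)\le\left(\frac L{L-1}\right)^2V(L-1)\le2n .$$
Also, $\alpha+\log L\le2cL$ for large $n$, which gives
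$$L\le4cn/c_1 .$$
For sufficiently small $c$, it follows that $\alpha\le n$.

Since $n\le L^2$, we have
$$\Lambda^2\le2n(\alpha+\log L)\le2c_1L^2 .$$
Therefore $2^{C_0\Lambda}\le N$. The constructed instance has size $N$ and all the properties listed in the theorem.

The construction takes time $2^{O(L)}=2^{O(cn/c_1)}$. The assumed algorithm takes time $O(2^{cV(L)/c_1})=O(2^{2cn/c_1})$. For sufficiently small $c$, the total is $O(2^{\delta n})$, contradicting the randomized ETH. ∎

**Remark 2:** The theorem also covers randomized online methods, such as rolling horizon schemes, whose cost is at most $Z_\alpha+1$ in expectation over both the noise and their own random choices. By Markov's inequality, such a method chooses $\kappa>11$ with probability at most $2/11$ when $G_0=0$. It chooses $\kappa\le11$ with probability at most $26/300$ when $G_0\ne0$. Hence the time bound applies to its first decision alone.

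## 5 Conclusions

For multistage linear programs with semi-complete recourse and independent, finitely supported right-hand side uncertainties, the best dilation attainable in polynomial time has order $\log N$, assuming the randomized ETH. Segregation and deflection already attain this order. On the hard instances the uncertainties take two values, so deflected linear rules suffice. For any fixed dilation greater than one, quasi-polynomial time is sufficient and, under the same hypothesis, necessary.

These are worst case statements, and richer methods may do much better on structured problems. Three questions remain open here. The first is whether the factor $\log\log N$ between Theorem 2 and Corollary 1(b) can be removed. The second is whether Theorem 3 is tight at intermediate dilations. The third is whether the lower bound persists for Gaussian uncertainties or fair coins, since our construction relies on events of small probability.
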